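\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\uc}{\mathrm{uc}}

\begin{document}
\title{When Is a Generalized Metric as Easy to Learn as a Weighted Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes optimal multioutput classifiers for generalized metrics are often weighted classifiers. We determine when this equivalence survives in finite samples. Suppose that a hypothesis class with $M$ outputs can be learned under every weighted loss from $d/\epsilon^2$ examples. We give a necessary and sufficient condition for an arbitrary family of Lipschitz metrics to be learnable on all such classes with a sample size independent of $M$. Concave metrics and all micro-averages satisfy it. Macro-averages obey a dichotomy. Above a threshold on the regret, their worst-case sample complexity is $O(d)$. Below it, for $d\gtrsim\log M$, it is $\Theta(d+d^{2/5}M^{3/5})$, and it is $\Theta(d+\sqrt{dM})$ if the weighted losses converge uniformly. No Lipschitz metric costs more. In particular, there are classes on which every weighted loss needs only $O(\epsilon^{-2}\log M)$ examples, while regret $0.49$ in macro-averaged $F_1$ needs $\Omega(M^{3/5})$.
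\end{abstract}

\section{Introduction}

For many metrics that do not decompose over examples, the Bayes optimal classifier minimizes a weighted loss \cite{koyejo14,koyejo15,narasimhan}. Wang, Li, Yan and Koyejo \cite{wang} carried this principle to multioutput classification, where an instance has $M$ labels and the metric is a function of a confusion tensor. They showed that a macro-averaged metric can be optimized one output at a time. They also noted that practical models tie the outputs together, in which case this decomposition does not apply. They left open the resulting gap between population and finite-sample analysis.

The population theory suggests that a model which can be trained under weighted losses can be trained for any metric. However, the right weights are unknown, and there are order $M$ of them. So we ask: \emph{when is a generalized metric statistically no harder than weighted classification, and how much harder can it be?} We answer both questions in the agnostic model, with arbitrary hypothesis classes, arbitrary dependence among outputs, and unrestricted learners.

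\paragraph{Main contributions:}
Let every weighted loss be learnable with regret $\sqrt{d/N}$ from $N$ examples.
\begin{enumerate}
\item We introduce the \emph{leak dimension} of a metric. A family of metrics can be learned with no dependence on $M$ if and only if its leak dimension is bounded at every scale (Theorem~\ref{thm:char}). Weighted classification followed by a plug-in rule then suffices.
\item At a fixed accuracy, every Lipschitz metric is learnable from $O(d+d^{2/5}M^{3/5})$ examples. If the weighted losses converge uniformly, $O(d+\sqrt{dM})$ examples suffice (Theorem~\ref{thm:cost}). Thus, when $d\ll M$, far fewer examples than weights are needed.
\item A macro-average either has no dependence on $M$ or attains both bounds (Theorem~\ref{thm:macro}). The $F$-measure attains them. Micro-averages never depend on $M$.
\end{enumerate}

\subsection{Related Work}

Narasimhan et al.\ \cite{narasimhan} reduce concave and fractional-linear multiclass utilities to weighted classification. Schultheis et al.\ \cite{schultheis} give a Frank--Wolfe method for multilabel confusion tensors. Mohri and Zhong \cite{mohri} treat fractional-linear multilabel metrics over restricted classes, and handle macro-averages by assuming that each output can be optimized separately. Raman et al.\ \cite{raman} show that, for fixed $M$, a class is learnable exactly when each output is. To our knowledge, no earlier work characterizes the metrics whose reduction is free of $M$, or separates macro-averaged $F_1$ from all weighted losses.

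Under uniform convergence, a union bound over sign tensors gives sample complexity $O(d+M)$ for every Lipschitz metric. Lemma~\ref{lem:strong} replaces this by the optimal $O(d+\sqrt{dM})$. Vector contraction inequalities \cite{maurer,foster} address a different situation, in which the nonlinearity acts on each example before averaging.

Several tools are borrowed. The leak dimension is modeled on the statistical query dimension \cite{blum}, and our use of a maximal list follows \cite{szorenyi}. The algorithm combines the refinement argument of multicalibration and omniprediction \cite{hebert,gopalan} with relabeling from agnostic boosting \cite{kalai}. Lemma~\ref{lem:strong} combines a PAC-Bayesian change of measure \cite{catoni} with weakly correlated sign vectors, as in \cite{khot}. Large nearly orthogonal families were used against uniform convergence in \cite{feldman}. The update in Lemma~\ref{lem:local} is the Prod rule of \cite{cesa}.

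\section{Problem Setup and Notation}

Fix $K\ge2$, identify the classes with $\Z_K$, and let $\Delta\subset\R^K$ be the probability simplex. Examples $(X,Y)\in\cX\times\Z_K^M$ are drawn independently from an arbitrary distribution $P$. As in \cite{wang}, a classifier $h:\cX\to\Delta^M$ may be randomized. Its confusion tensor is
\[
C(h)_{m,y,k}=\E\big[\mathbf 1\{Y_m=y\}\,h_m(X)_k\big].
\]
Hypothesis classes $\cH$ are taken to be countable, to avoid measurability questions.

\paragraph{Performance Metrics}
A \emph{metric} is a function $\Psi$ of the confusion tensor that is $1$-Lipschitz for the norm $\|C\|=\frac1M\sum_{m,y,k}|C_{m,y,k}|$. Larger values are better. Other Lipschitz constants are handled by rescaling. The \emph{weighted} metrics, or negated weighted losses, are
\[
\Psi_L(C)=\frac1M\sum_{m,y,k}L_{m,y,k}C_{m,y,k},\qquad L\in[-1,1]^{M\times K\times K}.
\]
Accuracy is the case $L_{m,y,k}=\mathbf 1\{y=k\}$.

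\begin{definition}[$\Psi$-regret]
The minimax regret from $N$ examples is
\[
R_N(\Psi,\cH)=\inf_{\hat h}\sup_P\Big[\sup_{h\in\cH}\Psi(C(h))-\E\,\Psi(C(\hat h))\Big].
\]
The learner may be randomized, and its output $\hat h$ need not belong to $\cH$.
\end{definition}

\paragraph{Notation}
For $u,v\in\R^{M\times K}$ write $\ip{u,v}=\frac1M\sum_m u_m\cdot v_m$ and $|u|^2=\ip{u,u}$. The $\sigma_i$ are independent uniform signs, and
\[
\rho_N(\cH)=\sup_{x_i\in\cX,\;u_i\in[-1,1]^{M\times K}}\E\sup_{h\in\cH}\Big|\frac1N\sum_{i=1}^N\sigma_i\ip{u_i,h(x_i)}\Big|.
\]
Constants may always depend on $K$. They never depend on $M$, $N$ or $d$.

\begin{definition}[Sample complexity relative to weighted losses]
Let $d\ge1$. A class is \emph{$d$-learnable} if $R_N(\Psi_L,\cH)\le\sqrt{d/N}$ for all $L$ and $N$. It is \emph{$d$-uniform} if $2\rho_N(\cH)\le\sqrt{d/N}$ for all $N$. Let $N_\Psi(d,\epsilon)$ be the least $N$ such that $R_N(\Psi,\cH)\le\epsilon$ for every $d$-learnable class on every instance space. Define $N^{\uc}_\Psi(d,\epsilon)$ in the same way for $d$-uniform classes.
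\end{definition}

By symmetrization, weighted empirical risk minimization has regret at most $\sqrt{d/N}$ on a $d$-uniform class. Hence $N^{\uc}_\Psi\le N_\Psi$.

\section{Finite-Sample Equivalence with Weighted Classification}

\subsection{The Leak Dimension}

A \emph{signal} is a tuple $\mu=(\mu_m)_{m\le M}$ of distributions on $\cZ\times\Z_K$, where $\cZ$ is a finite set. It describes what is already known about each label. A \emph{rule} is a tuple $G$ of maps $G_m:\cZ\times\Z_K\to\Delta$. It predicts from the signal and the true label, and its confusion tensor is
\[
C_\mu(G)_{m,y,k}=\sum_z\mu_m(z,y)\,G_m(z,y)_k .
\]
A rule is \emph{honest} if it ignores $y$. The Bayes value $\Psi^*(\mu)$ of the signal is the maximum of $\Psi(C_\mu(G))$ over honest rules. A rule is \emph{$\epsilon$-profitable} if $\Psi(C_\mu(G))\ge\Psi^*(\mu)+\epsilon$.

The honest part of $G$ is $\bar G_m(z)=\sum_y\mu_m(y\mid z)G_m(z,y)$, where conditioning on a null event gives the uniform law. The \emph{leak} of $G$ is $\ell=G-\bar G$. We compare leaks using
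\[
\ip{\ell,\ell'}_\mu=\frac1M\sum_{m,z,y}\mu_m(z,y)\,\ell_m(z,y)\cdot\ell'_m(z,y).
\]

\begin{definition}[Leak dimension]
$\Lambda_\epsilon(\Psi)$ is the supremum of the integers $T$ for which some signal has $T$ $\epsilon$-profitable rules, repetitions allowed, whose leaks satisfy $|\ip{\ell^i,\ell^j}_\mu|\le1/T$ for $i\ne j$. For a family $\cF$ of metrics with any numbers of outputs, put
\[
\gamma(\cF)=\inf\Big\{\epsilon>0:\ \sup_{\Psi\in\cF}\Lambda_\epsilon(\Psi)<\infty\Big\}.
\]
\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
Let $\cF$ be any family of metrics.
\begin{enumerate}
\item[(a)] If $\epsilon>\gamma(\cF)$, there is a constant $c$ such that $N_\Psi(d,\epsilon)\le cd$ for all $\Psi\in\cF$ and $d\ge1$.
\item[(b)] If $0<\epsilon<\gamma(\cF)$, there is a constant $d_0$ such that $\sup_{\Psi\in\cF}N^{\uc}_\Psi(d_0,\epsilon)=\infty$.
\end{enumerate}
\end{theorem}

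Thus $\gamma(\cF)$ is the regret that cannot be removed without paying for the number of outputs, and equivalence with weighted classification means $\gamma(\cF)=0$. When there are few profitable directions, a weighted learner can test each of them. When there are many nearly orthogonal ones, a class can assign a different direction to each hypothesis. Any one weighted loss then detects only a few hypotheses, while the metric rewards all of them.

\subsection{The Largest Possible Cost of a Metric}

Weighted losses control linear functionals of the confusion tensor one at a time. The following inequality turns this into control of the norm.

\begin{lemma}[From linear functionals to the norm]\label{lem:strong}
Let $\mathcal A\subseteq[-1,1]^{N\times M}$ and $\rho\ge N^{-1/2}$. Suppose that $\E\sup_{a\in\mathcal A}|\sigma^\top au|\le\rho NM$ for every $u\in\{\pm1\}^M$. Then
\[
\frac1{NM}\,\E\sup_{a\in\mathcal A}\|\sigma^\top a\|_1\le128\max\big\{\rho,\ \rho^{1/2}(M/N)^{1/4}\big\}.
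\]
\end{lemma}

\begin{theorem}[Cost of an arbitrary metric]\label{thm:cost}
For every metric $\Psi$ with $M$ outputs and every $\epsilon\in(0,1]$,
\[
N^{\uc}_\Psi(d,\epsilon)\lesssim\frac{d+\sqrt{dM}}{\epsilon^2},
\qquad
N_\Psi(d,\epsilon)\lesssim\frac d{\epsilon^3}+\frac{d^{2/5}M^{3/5}}{\epsilon^{12/5}}.
\]
Both bounds are achieved by maximizing the empirical metric over $\cH$.
\end{theorem}

Theorem~\ref{thm:macro} shows that the dependence on $d$ and $M$ is optimal in both bounds. The first is also optimal in $\epsilon$ (Appendix~\ref{app:finish}). The terms in $M$ disappear if $\cH$ is closed under permuting the classes of each output separately (Appendix~\ref{app:cost}). They are therefore a cost of tying the outputs together.

\subsection{Averaged Multioutput Metrics and their Sample Complexity}

A single-output metric $\psi$ has micro-average $\psi(\frac1M\sum_mC_m)$ and macro-average $\frac1M\sum_m\psi(C_m)$.

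\begin{proposition}[Micro-averaged and concave metrics]\label{prop:free}
Every micro-average has $\Lambda_\epsilon\le2K^3/\epsilon^2$. Every metric that is concave when the class priors are held fixed has $\Lambda_\epsilon\le2K/\epsilon^2$. Both families therefore have $\gamma=0$.
\end{proposition}

For macro-averages, the threshold is determined by a problem with one output.

\begin{definition}[Cipher]
A \emph{cipher} is a single-output signal $\mu$ together with a random rule $G$ whose mean is honest. Its advantage is $\E\,\psi(C_\mu(G))-\psi^*(\mu)$. Let $\gap(\psi)\ge0$ be the supremum of the advantages.
\end{definition}

For example, one may predict $y+W$, where $W\in\Z_K$ is a uniform key drawn once. Without the key, such a prediction says nothing about the label.

\begin{theorem}[Dichotomy for macro-averages]\label{thm:macro}
Let $\Psi$ be the macro-average of $\psi$ over $M$ outputs. The following hold with constants that depend on $\psi$ and $\epsilon$.
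\begin{enumerate}
\item[(a)] If $\epsilon>\gap(\psi)$, then $N_\Psi(d,\epsilon)=O(d)$.
\item[(b)] If $0<\epsilon<\gap(\psi)$, there is a constant $c_0$ such that, for all $M$ and all $d\ge c_0\log(2M)$,
\[
N^{\uc}_\Psi(d,\epsilon)=\Theta\big(d+\sqrt{dM}\big),\qquad
N_\Psi(d,\epsilon)=\Theta\big(d+d^{2/5}M^{3/5}\big).
\]
\end{enumerate}
\end{theorem}

The two exponents differ because, on the hard classes, an improper learner for weighted losses is polynomially better than the uniform convergence bound.

\subsection{Fractional-Linear and Other Common Metrics}

Ratios are Lipschitz only away from vanishing denominators. We multiply such a metric by $\min\{1,\min_k\pi_k/\pi_{\min}\}$, where $\pi$ is the class prior and $\pi_{\min}\in(0,1/K)$ is fixed. This makes the metrics below Lipschitz, and changes nothing when all priors are at least $\pi_{\min}$.

\begin{proposition}\label{prop:examples}
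The following values hold. The names Micro-$F_1$ and Macro-$F_1$ refer, as in \cite{wang}, to averaging over the classes of one output. Micro-$F_1$ ignores a null class, and for $K=2$ it is the usual $F_1$.
\begin{center}
\begin{tabular}{ll}
\toprule
Metric $\psi$ & $\gap(\psi)$\\
\midrule
Ordinal, weighted accuracy, minimum recall & $0$\\
Micro-$F_1$ & $\ge1/K-2(K-1)\pi_{\min}$\\
Macro-$F_1$ & $>0$\\
$(\text{accuracy})^p$ with $p>1$ & $\ge1/K-1/K^p$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

\begin{corollary}[Macro-averaged $F$-measure]\label{cor:f1}
There are classes with $M$ binary outputs on which every weighted loss can be learned to regret $\epsilon$ from $O(\epsilon^{-2}\log M)$ examples, for all $\epsilon>0$, but every learner needs $\Omega(M^{3/5})$ examples to reach regret $0.49$ in macro-averaged $F_1$. This holds even if every label is known to be positive with probability $0.004$.
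\end{corollary}

\section{A Plug-in Algorithm for Metrics of Bounded Leak Dimension}\label{sec:alg}

The algorithm keeps a finite-valued summary $Z_m(x)$ for each output, initially constant. It calls only a learner for accuracy, and supplies the weights by relabeling. Given $\epsilon,\beta>0$ and integers $T,J$, it performs the following steps for $j=1,\dots,J$.
\begin{enumerate}
\item From a fresh batch, compute the empirical laws $\hat\mu_m$ of $(Z_m(X),Y_m)$. Let $h^j$ apply an optimal honest rule for $\hat\mu$ to the summaries.
\item Build a maximal list of $\epsilon$-profitable rules for $\hat\mu$, repetitions allowed, whose leaks have pairwise inner products at most $1/T$ in absolute value.
\item Draw a second fresh batch. For each listed leak $\ell$ and each $\lambda\in\{\ell,-\ell\}$, replace the label $y_m$ by $k$ with probability $(1+\lambda_m(Z_m(x),y_m)_k)/K$. Run the accuracy learner, and round its predictions to a finite $\beta$-net of $\Delta$ in the $\ell_1$ norm. Call the result $g^\lambda$.
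\item Append all the predictions $g^\lambda_m(x)$ to $Z_m(x)$.
\end{enumerate}
The output is $h^j$ for a uniformly random $j$.

\begin{proposition}\label{prop:alg}
Let $\Lambda_\epsilon(\Psi)<T$, let $\cH$ be $d$-learnable, and let $\alpha>0$. For suitable $\beta$ and $J$, the algorithm has regret at most $\epsilon+\alpha$ and uses at most $c(K,T,\alpha)\,d$ examples.
\end{proposition}

This is a statistical guarantee. The constant is large, and we do not claim that the optimizations in steps 1 and 2 are efficient.

\section{Conclusion}

A weighted Bayes optimal classifier does not make a metric as easy to learn as a weighted loss. The leak dimension decides whether the number of outputs matters. For macro-averages, the cost is either absent or as large as it can be for any metric. Our bounds are worst-case over hypothesis classes and treat $K$ as fixed. The dependence on $K$, and the best powers of $\epsilon$ in the second bound of Theorem~\ref{thm:cost}, remain open.

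\appendix

\section{Proof of Theorem~\ref{thm:char}}

Every leak satisfies $|\ell|_\mu\le1$ and $\|C_\mu(G)-C_\mu(\bar G)\|\le\sqrt K|\ell|_\mu$. If $T$ leaks have pairwise inner products at most $1/T$ in absolute value, their Gram matrix has norm at most $2$. Hence, for every $\lambda$,
\begin{equation}\label{eq:bessel}
\sum_j\ip{\lambda,\ell^j}_\mu^2\le2|\lambda|_\mu^2,
\qquad
\Big|\frac1T\sum_j\ell^j\Big|_\mu^2\le\frac2T .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:alg} and part (a)}

Each list has fewer than $T$ members. So the summaries take values in sets whose size is bounded in terms of $K,T,\beta,J$.

Fix a round. Let $\mu_m$ be the true law of $(Z_m(X),Y_m)$, and put $e=\frac1M\sum_m\|\hat\mu_m-\mu_m\|_1$. A first batch whose size depends only on $K,T,\beta,J$ gives $\E e\le\beta$. Every rule satisfies $\|C_\mu(G)-C_{\hat\mu}(G)\|\le e$.

Fix $h\in\cH$ and define the rule $G_m(z,y)=\E[h_m(X)\mid Z_m(X)=z,Y_m=y]$, arbitrarily on null events. Then $C_\mu(G)=C(h)$. Call the round \emph{active} if $G$ is $\epsilon$-profitable for $\hat\mu$. The difference $\Psi(C(h))-\Psi(C(h^j))$ is at most $\epsilon+2e$ in an inactive round, and at most $2$ in any round.

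Suppose the round is active. By maximality, some signed listed leak $\lambda$ has
\[
\ip{\lambda,G}_{\hat\mu}=\ip{\lambda,G-\bar G}_{\hat\mu}>1/T.
\]
Put $W(g)=\frac1M\sum_m\E[\lambda_m(Z_m(X),Y_m)\cdot g_m(X)]$, so that $W(h)\ge1/T-e$. Each vector $\lambda_m(z,y)$ has entries in $[-1,1]$ that sum to zero. Thus the relabeling is valid, and $g$ has accuracy $(1+W(g))/K$ on the relabeled distribution. With a second batch of $\lceil4K^2d/\beta^2\rceil$ examples, and allowing for rounding, the conditional expectation of $W(g^\lambda)$ is at least $1/T-e-2\beta$.

Let $p_m$ and $p'_m$ be the true conditional laws of $Y_m$ given the old and new summaries. Let $\hat p_m=\hat\mu_m(\cdot\mid Z_m)$ and $D_j=\frac1M\sum_m\E_X\|p'_m-p_m\|_1$. The prediction $g^\lambda_m$ is a function of the new summary, and $\sum_y\hat p_m(y)\lambda_m(Z_m,y)=0$. Therefore
\[
W(g^\lambda)\le\frac1M\sum_m\E_X\|p'_m-\hat p_m\|_1\le D_j+2e .
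\]
Combining the two bounds gives $\Pr(\text{round $j$ is active})\le T(\E D_j+5\beta)$.

For each fixed training sample, the successive conditional laws of $Y_m$ form a martingale in $\Delta$. Hence $\sum_jD_j^2\le K$, and so $\sum_jD_j\le\sqrt{KJ}$. The regret is thus at most
\[
\epsilon+2\beta+2T\big(\sqrt{K/J}+5\beta\big).
\]
Taking $\beta$ small and $J$ large proves the proposition. Part (a) follows by applying it at a scale strictly between $\gamma(\cF)$ and the target regret. \qed

\subsection{One-time pads}

Let $\mu$ be a signal, and partition the outputs into $B$ blocks on each of which $\mu_m$ is constant. For a \emph{key} $f:[n]\to\Z_K^B$, define a distribution $P_f$ as follows. Draw $i\in[n]$ uniformly. Independently for each block $b$, draw $(z^b,y^b)$ from its law. Give every output in block $b$ the label $y^b$, and reveal
\[
x=\big(i,(z^b,a^b)_{b\le B}\big),\qquad a^b=y^b+f_b(i).
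\]
For a rule $G$, let $h_{f,G}$ predict $G_m(z^b,a^b-f_b(i))$ on each output $m$ of block $b$. Under $P_f$, its confusion tensor is $C_\mu(G)$.

\begin{lemma}\label{lem:pad}
If $f$ is uniform, every learner given $N$ examples from $P_f$ satisfies
\[
\E\,\Psi(C(\hat h))\le\Psi^*(\mu)+2N/n+K/\sqrt n .
\]
\end{lemma}

\begin{proof}
Condition on the sample and on the learner's randomness. Write $C(\hat h)=\frac1n\sum_iC^i$, where $C^i$ is the confusion tensor given index $i$. It depends on $f$ only through $f(i)$. Let $\bar C^i$ be its average over all values of $f(i)$.

When $f(i)$ is uniform, the $a^b$ are independent of all signals and labels. Different blocks are also independent. So $\bar C^i$, and hence $\frac1n\sum_i\bar C^i$, is the confusion tensor of an honest rule.

The indices seen in the sample contribute at most $2N/n$ to $\|\frac1n\sum_i(C^i-\bar C^i)\|$. For the other indices, the $f(i)$ remain independent and uniform. Their terms are independent and centered, and each slice has expected squared Frobenius norm at most $1$. They contribute at most $K/\sqrt n$ in expectation.
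\end{proof}

\subsection{Proof of part (b)}

Choose $\epsilon<\epsilon'<\gamma(\cF)$ and $\alpha\in(0,1)$ with $(4K+8)\alpha<\epsilon'-\epsilon$. Constants in this proof depend only on $K$ and $\alpha$. For every $T$, some $\Psi\in\cF$ has a signal $\mu$ and $\epsilon'$-profitable rules $G^1,\dots,G^T$ satisfying \eqref{eq:bessel}.

\paragraph{Reduction to boundedly many blocks}
For output $m$, assign $z$ to the cell $q=(\lfloor\mu_m(y\mid z)/\alpha\rfloor)_y$. Let $Q$ be the number of possible cells, and fix a distribution $p^q\in\Delta$ in each. Let $\nu_m$ be the law of the cell. Round it to $\nu'_m$ in a fixed finite $\alpha$-net for the $\ell_1$ norm, and put $\mu'_m(q,y)=\nu'_m(q)p^q_y$. Outputs with the same $\nu'_m$ form a block. Allowing empty blocks, the number $B$ of blocks is a constant.

Call $(q,y)$ \emph{heavy} for $m$ if $q_y\ge1$ and $\nu_m(q)\ge\alpha/Q$. With $Z$ drawn from the first marginal of $\mu_m$, set
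\[
A^j_m(q)=\E[\bar G^j_m(Z)\mid q],\qquad
e^j_m(q,y)=\begin{cases}\E[\ell^j_m(Z,y)\mid q]&\text{if $(q,y)$ is heavy,}\\0&\text{otherwise.}\end{cases}
\]
On cells of mass zero, $A^j_m(q)$ is an arbitrary element of $\Delta$. In all cases $\tilde G^j=A^j+e^j$ takes values in $\Delta$, so it is a rule for $\mu'$.

We pass from $C_\mu(G^j)$ to $C_{\mu'}(\tilde G^j)$ in three steps. Replacing the conditional laws by $p^q$ costs at most $K\alpha$ in norm. The pairs that are not heavy have mass at most $(K+1)\alpha$, and cost twice that. Rounding $\nu_m$ costs $\alpha$. The total is at most $(3K+3)\alpha$. Composing an honest rule with the cell map similarly gives $\Psi^*(\mu')\le\Psi^*(\mu)+(K+1)\alpha$. So every $\tilde G^j$ is $(\epsilon+4\alpha)$-profitable for $\mu'$.

Fix $q$, $y$ and $u\in[-1,1]^{M\times K}$. Then $\ip{u,e^j(q,y)}=\ip{\lambda,\ell^j}_\mu$, where
\[
\lambda_m(z,y)=\frac{u_m}{\nu_m(q)\,\mu_m(y\mid z)}
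\]
if $z$ lies in $q$ and $(q,y)$ is heavy for $m$, and $\lambda$ vanishes at all other arguments. Its entries are at most $Q/\alpha^2$ in absolute value. By \eqref{eq:bessel},
\begin{equation}\label{eq:few}
\sum_j\ip{u,e^j(q,y)}^2=O(1).
\end{equation}

\paragraph{The class}
Take $T=K^{nB}$, index the rules by keys, and let $\cH=\{h_{f,\tilde G^f}\}$. By Lemma~\ref{lem:pad}, $R_N(\Psi,\cH)>\epsilon$ whenever $N\le\alpha n$ and $n\ge K^2/\alpha^2$.

To bound $\rho_N$, split each hypothesis into its $A$ part and its $e$ part. For the $A$ part, optimize separately over every output, cell and predicted class. This gives a Rademacher average of at most $QK/\sqrt N$.

Let $v_f(x,u)$ be the inner product of $u$ with the $e$ part at $x$. Let $u^{(b)}$ be $u$ with the rows outside block $b$ set to zero. Then
\[
v_f(x,u)^2\le B\sum_{b,y}\ip{u^{(b)},e^f(q^b,y)}^2 .
\]
So \eqref{eq:few} gives $\sum_fv_f(x,u)^2=O(1)$ for every $x$ and $u$, and
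\[
\E\max_f\Big|\sum_i\sigma_iv_f(x_i,u_i)\Big|\le\Big(\sum_{i,f}v_f(x_i,u_i)^2\Big)^{1/2}=O(\sqrt N).
\]
Thus $\cH$ is $d_0$-uniform for a constant $d_0$, while $n$ is arbitrary. \qed

\section{Proofs of Lemma~\ref{lem:strong} and Theorem~\ref{thm:cost}}\label{app:cost}

\subsection{Proof of Lemma~\ref{lem:strong}}

We use convex concentration \cite[Chapter 6]{blm}: if $F:\R^N\to\R$ is convex and $r$-Lipschitz, then $\log\E e^{\lambda(F(\sigma)-\E F(\sigma))}\le2\lambda^2r^2$ for $\lambda\ge0$.

Fix $t\in[M^{-1/2},1]$. For $u\in\{\pm1\}^M$, let $F_u(\sigma)$ be the supremum of $|\sigma^\top au|/M$ over those $a\in\mathcal A$ with $\|au\|_2/M\le5t\sqrt N$. Put $F_u=0$ if there are none. Then
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda F_u(\sigma)}\le\lambda\rho N+50\lambda^2t^2N .
\end{equation}

Now fix $\sigma$ and $a$, and write $s=a^\top\sigma$. Form $I\subseteq[M]$ by including each index independently with probability $t$. On $I$, let $u_m$ be the sign of $s_m$, taken to be $1$ if $s_m=0$. Off $I$, let $u_m$ be uniform. The law $\mathcal Q$ of $u$ has relative entropy at most $t^2M$ with respect to the uniform law.

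Let $u'$ be $u$ with the coordinates in $I$ set to zero. Given $I$, we have $s\cdot u'\ge0$ with probability at least $1/2$, by symmetry. We have $\|au'\|_2\le2\sqrt{NM}$ with probability at least $3/4$, by Markov's inequality. If both events occur and $|I|\le2tM+1$, then
\[
\|au\|_2/M\le\big(2t+M^{-1}+2M^{-1/2}\big)\sqrt N\le5t\sqrt N,
\]
and so $F_u(\sigma)\ge\frac1M\sum_{m\in I}|s_m|$. Markov's inequality also gives $\Pr(m\in I,\ |I|\le2tM+1)\ge t/2$ for each $m$. Therefore
\[
\E_{u\sim\mathcal Q}F_u(\sigma)\ge\frac{t\|s\|_1}{8M}.
\]

By the Donsker--Varadhan inequality,
\[
\frac{\lambda t\|s\|_1}{8M}\le t^2M+\log\E_{u\ \mathrm{uniform}}\,e^{\lambda F_u(\sigma)} .
\]
The right side does not depend on $a$. Take the supremum over $a$ and then the expectation over $\sigma$. Apply Jensen's inequality and \eqref{eq:mgf} with $\lambda=\sqrt{M/(50N)}$. This gives
\[
\frac1{NM}\E\sup_a\|\sigma^\top a\|_1\le\frac{8\rho}t+120\,t\sqrt{M/N}.
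\]
Finally take $t=\min\{1,\rho^{1/2}(N/M)^{1/4}\}$, which is at least $M^{-1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

We first show that every $d$-learnable class satisfies
\begin{equation}\label{eq:third}
\rho_N(\cH)\le(4K+9)(d/N)^{1/3}.
\end{equation}
Fix $(x_i,u_i)_{i\le N}$, and let $\rho^+$ be the Rademacher average without absolute values. Let $\tilde u_i$ be $u_i$ with each row centered. Given $\sigma$, define a distribution by drawing $i$ uniformly, setting $X=x_i$, and taking
\[
\Pr(Y_m=k)=\frac1K+\frac{\sigma_i\tilde u_{i,m,k}}{2K}.
\]
A classifier $g$ has accuracy $\frac1K+\frac1{2KN}\sum_i\sigma_i\ip{\tilde u_i,g(x_i)}$. The best accuracy in $\cH$ therefore has mean $\frac1K+\frac{\rho^+}{2K}$.

A learner with $n$ examples has no information about the signs of unsampled indices. Its mean accuracy is at most $\frac1K+\frac n{KN}$. Hence $\rho^+\le2K\sqrt{d/n}+2n/N$. Taking $n=\lceil d^{1/3}N^{2/3}\rceil$ gives $\rho^+\le(2K+4)(d/N)^{1/3}$. By comparison with one fixed hypothesis, the average with absolute values is at most $2\rho^++N^{-1/2}$. This proves \eqref{eq:third}.

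Let $\hat C$ be the empirical confusion tensor. Up to an arbitrarily small optimization error, the empirical maximizer has regret at most $2\E\sup_h\|\hat C(h)-C(h)\|$. Symmetrize, and for each pair $(y,k)$ apply Lemma~\ref{lem:strong} to the arrays $a_{im}=\mathbf 1\{Y_{i,m}=y\}h_m(X_i)_k$. For every $\rho\ge\max\{\rho_N,N^{-1/2}\}$, we obtain
\[
R_N(\Psi,\cH)\le512K^2\max\{\rho,\ \rho^{1/2}(M/N)^{1/4}\}.
\]
Substituting $\rho=\sqrt{d/N}$, or the bound \eqref{eq:third}, proves the two claims. \qed

Suppose in addition that $\cH$ is closed under permuting the classes of each output. Fix $y$ and put $s_{mk}=\sum_i\sigma_i\mathbf 1\{Y_{i,m}=y\}(h_m(X_i)_k-1/K)$. Since $\sum_ks_{mk}=0$, we have $\sum_k|s_{mk}|\le2K\max_ks_{mk}$. Permutations move all these maxima to one fixed class. Symmetrization then gives $R_N\lesssim\rho_N+N^{-1/2}$, with no dependence on $M$.

\section{Proofs for Averaged Metrics}

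In the first two proofs, $G^1,\dots,G^T$ are $\epsilon$-profitable rules satisfying \eqref{eq:bessel}. Their mean $G^\circ$ has leak $\ell^\circ$ with $|\ell^\circ|_\mu^2\le2/T$.

\begin{proof}[Proof of Proposition~\ref{prop:free}]
For a micro-average, the matrix $\frac1M\sum_m(C_\mu(G^j)-C_\mu(\bar G^j))_m$ has $\ell_1$ norm at least $\epsilon$. Its $(y,k)$ entry is $\ip{\lambda^{yk},\ell^j}_\mu$, where $\lambda^{yk}_m(z,y')_{k'}=\mathbf 1\{y'=y,\ k'=k\}$. Since $\sum_{y,k}|\lambda^{yk}|^2_\mu=K$, inequality \eqref{eq:bessel} gives $T\epsilon^2/K^2\le2K$.

For a concave metric, $G^\circ$ is itself $\epsilon$-profitable. Hence $\epsilon\le\sqrt K|\ell^\circ|_\mu\le\sqrt{2K/T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:macro}(a)]
For each $(m,z,y)$, a maximal coupling gives a stochastic matrix that sends $G^\circ_m(z,y)$ to $\bar G^\circ_m(z)$ and moves mass $\frac12\|\ell^\circ_m(z,y)\|_1$. Choose $j$ uniformly, and apply this matrix to $G^j_m(z,y)$. The expected change in $\ell_1$ norm is at most $\|\ell^\circ_m(z,y)\|_1$. The resulting random rule has an honest mean, so it is a cipher on each output.

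Since $\Psi^*(\mu)=\frac1M\sum_m\psi^*(\mu_m)$, it follows that $\epsilon\le\gap(\psi)+\sqrt{2K/T}$. Thus $\Lambda_\epsilon\le2K/(\epsilon-\gap(\psi))^2$ for every $M$ and every $\epsilon>\gap(\psi)$. Now apply Theorem~\ref{thm:char}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The metrics in the first row are concave for fixed priors, so Jensen's inequality gives gap zero. For the other rows, use a constant signal.

For Micro-$F_1$, give each non-null class prior $\pi_{\min}$, and let $r=(K-1)\pi_{\min}$. An honest rule that predicts non-null classes with probability $q$ scores at most $2rq/(r+q)\le2r$. The cipher $y+W$ is perfect with probability $1/K$. The same cipher with a uniform prior proves the last row.

For Macro-$F_1$, take a prior with all entries at least $\pi_{\min}$, and name two classes $1$ and $2$ so that $\pi_1\ne\pi_2$. An honest rule predicting from $q\in\Delta$ scores $\frac1K\sum_k2\pi_kq_k/(\pi_k+q_k)\le1/K$, with equality at $q=\pi$. Let $D=(ae_1+(1-a)e_2)(e_1-e_2)^\top$, where $e_1,e_2$ are standard basis vectors. The second derivative of $\psi$ at $\pi\pi^\top$ in direction $D$ is
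\[
-\frac1K\Big(\frac{a-\pi_1/2}{\pi_1^2}+\frac{1-a-\pi_2/2}{\pi_2^2}\Big).
\]
This is a nonconstant affine function of $a$, so it is positive for some $a\in\R$. For small $s>0$, a fair choice between the rules with confusion matrices $\pi\pi^\top\pm sD$ is then a cipher with positive advantage.
\end{proof}

\section{Proof of Theorem~\ref{thm:macro}(b)}

The upper bounds are given by Theorem~\ref{thm:cost}. For the lower bounds, fix $\alpha>0$ and a cipher $(\mu,G)$ with advantage greater than $\epsilon+4\alpha$. After mixing $G$ with a small amount of the uniform prediction, we may assume that all its entries are at least some $\kappa>0$. Write $g(z)=\E G(z,y)$. We also write $g$ for the classifier that predicts $g(z)$ on every output. Constants below may depend on $\alpha$ and the cipher.

\subsection{The class}

Use the one-time pad with a single block, so that $\cX=[n]\times\cZ\times\Z_K$. For every key $f$ and output $m$, draw an independent copy $G^f_m$ of $G$. Put $h_f=h_{f,G^f}$ and $\cH=\{h_f\}$. Define
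\[
\theta_{f,z,y}=\big(G^f_m(z,y)-g(z)\big)_{m\le M},\qquad
\theta_f(i,z,a)=\theta_{f,z,a-f(i)},\qquad \tau=\sqrt{n/M}.
\]
Thus $h_f=g+\theta_f$ and $|\theta_{f,z,y}|\le\sqrt2$. Let $\Pi_U$ denote orthogonal projection onto $U$.

\begin{lemma}\label{lem:code}
There is a constant $c_1$ such that each of the following holds with probability at least $3/4$.
\begin{enumerate}
\item[(i)] If $n$ is large, the average over $f$ of $\Psi(C_\mu(G^f))$ is at least $\psi^*(\mu)+\epsilon+3\alpha$.
\item[(ii)] If $n\le M$ and $M$ is large, then for every subspace $U\subseteq\R^{M\times K}$ of dimension at most $n$, all but at most $M^2$ keys satisfy $\max_{z,y}|\Pi_U\theta_{f,z,y}|\le c_1\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Chebyshev's inequality. For (ii), it suffices to treat dimension exactly $n$. For a unit vector $u$, Hoeffding's inequality gives $\Pr(\ip{u,\theta_{f,z,y}}\ge s)\le e^{-Ms^2}$. For fixed $U$, a $\frac12$-net of its unit sphere then gives
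\[
\Pr\Big(\max_{z,y}|\Pi_U\theta_{f,z,y}|>c_1\tau/2\Big)\le K|\cZ|\,5^ne^{-c_1^2n/16}\le(eK)^{-n}
\]
for a large constant $c_1\ge2$. There are $K^n$ keys, and their rules are independent. So the probability that $M^2$ keys exceed this level is at most $e^{-nM^2}$.

The orthonormal $n$-frames have a $\tau/3$-net in operator norm of size at most $(7\sqrt M)^{nMK}$. For large $M$, a union bound covers this net. Passing to a nearby frame changes the projection by at most $2\tau/3$ in operator norm. It therefore changes $|\Pi_U\theta_{f,z,y}|$ by at most $\tau$.
\end{proof}

Fix a realization satisfying (i), and also (ii) when that part applies. By Lemma~\ref{lem:pad}, for large $n$,
\begin{equation}\label{eq:hard}
R_N(\Psi,\cH)>\epsilon\qquad\text{whenever }N\le\alpha n .
\end{equation}
In the next two subsections, assume that (ii) holds.

\subsection{The class is $O(\log M+n^2/M)$-uniform}

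We use Massart's finite class bound \cite{blm}. For $W$ vectors $v\in\R^N$ with $\frac1N\sum_iv_i^2\le r^2$,
\begin{equation}\label{eq:massart}
\E\max_v\frac{|\sigma\cdot v|}N\le r\min\Big\{1,\sqrt{2\log(2W)/N}\Big\}.
\end{equation}
Fix $(x_i,u_i)_{i\le N}$ and put $v_{f,i}=\ip{u_i,\theta_f(x_i)}\in[-2,2]$. Apply (ii) to the span of $u_i$. For each $i$, all but $M^2$ keys satisfy $|v_{f,i}|\le c_1\sqrt K\tau$. So at most $M^2/\tau^2\le M^3$ keys violate this bound on more than $\tau^2N$ indices. Every other key has $\frac1N\sum_iv_{f,i}^2\lesssim\tau^2$.

Apply \eqref{eq:massart} to the two groups of keys, and add $N^{-1/2}$ for $g$. This gives $\rho_N\lesssim\sqrt{(\log M+\tau^2n)/N}$, as claimed.

\subsection{The class is $O(\log M+n^{5/2}M^{-3/2})$-learnable}

The learner has two parts. One competes with all classifiers close to $g$. The other finds a short list containing the best key whenever that key is substantially better than these classifiers.

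Fix $L$. Let $u(y)$ be the array with entries $L_{m,y_m,k}$, with each row then centered. Up to a term independent of $h$, the weighted metric is $V(h)=\E\ip{u(Y),h(X)}$. Each row of $u(y)$ has Euclidean norm at most $\sqrt K$, and its entries differ by at most $2$.

\begin{lemma}[Competing near $g$]\label{lem:local}
There is a learner $\hat g$ with the following property. For every distribution, every $t$, and every classifier $h$ with $\max_x|h(x)-g(x)|\le t$,
\[
V(h)-\E V(\hat g)\lesssim\sqrt{t^3n/N}.
\]
\end{lemma}

\begin{proof}
We may assume $t\le\sqrt2$. Treat each pair $(x,m)$ separately. Let $\xi_1,\dots,\xi_s$ be the rows $u(Y)_m$ of the examples at $x$. Let $w$ be their expectation, and let $D=w_k-w_l$ be the largest difference between its entries. Start from $p_0=g_m(x)$. If $s\ge1$, put $\eta=1/(8\sqrt s)$ and update
\[
p_{j,r}=p_{j-1,r}\big(1+\eta(\xi_{j,r}-p_{j-1}\cdot\xi_j)\big),\qquad r\in\Z_K .
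\]
These vectors stay in $\Delta$. The prediction is $p_s$.

Step $j$ raises $w\cdot\E p_j$ by
\[
\eta\,\E\operatorname{Var}_{r\sim p_{j-1}}(w_r)\ge\eta D^2\,\E[p_{j-1,k}\,p_{j-1,l}].
\]
Also $\E[p_{j,k}p_{j,l}]\ge(1-2\eta D-4\eta^2)\,\E[p_{j-1,k}p_{j-1,l}]$, and $p_{0,k}p_{0,l}\ge\kappa^2$. Summing the geometric series gives
\begin{equation}\label{eq:gain}
w\cdot(\E p_s-p_0)\gtrsim\min\{\sqrt s\,D^2,\ D\}.
\end{equation}
Next, $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence
\[
0\ge\log p_{s,k}\ge\log\kappa+\eta\sum_j(\xi_{j,k}-p_{j-1}\cdot\xi_j)-4\eta^2s .
\]
Take expectations and use that $w\cdot\E p_j$ is nondecreasing. This gives
\begin{equation}\label{eq:bayes}
w_k-w\cdot\E p_s\lesssim(1+s)^{-1/2},
\end{equation}
which also holds for $s=0$.

Now average over the binomial variable $s$, whose mean is $\lambda=NP(X=x)$. Let $\phi$ be the averaged left side of \eqref{eq:gain}, and put $\delta=h_m(x)-p_0$. The regret at $(x,m)$ is $w\cdot\delta-\phi$, and $w\cdot\delta\lesssim D\|\delta\|_2$.

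If $\lambda\le1$, then $\Pr(s\ge1)\ge\lambda/2$, so $\phi\gtrsim\lambda D^2$. The regret is $O(\|\delta\|_2^2/\lambda)$.

If $\lambda>1$, then $\Pr(s\ge\lambda/2)\gtrsim1$, so $\phi\gtrsim\min\{\sqrt\lambda D^2,D\}$. When $\|\delta\|_2$ is below a small constant, this bounds the regret by $O(\|\delta\|_2^2/\sqrt\lambda)$. For larger $\|\delta\|_2$, the same bound follows from \eqref{eq:bayes} and $\E(1+s)^{-1}\le1/\lambda$.

Summing over $x$ and averaging over $m$ gives regret $O(t^2(n/N+\sqrt{n/N}))$. This proves the lemma for $N\ge n$. Since $\phi\ge0$, the regret is also $O(t)$. For $N<n$, use $\min\{t,t^2n/N\}\le\sqrt{t^3n/N}$.
\end{proof}

Assume $N\ge4$, since smaller $N$ are absorbed by the constant. Use four independent parts of the sample, each of size $N'=\lfloor N/4\rfloor$.

\paragraph{Removing the directions of large variance}
Work in the space of arrays with zero row sums. Let $\Gamma_1$ and $\Gamma_2$ be the empirical means of the operator $v\mapsto\ip{u(Y),v}u(Y)$ on the first two parts. Let $U$ be spanned by the top $n$ eigenvectors of $\Gamma_1$. Since $\operatorname{tr}\Gamma_1\le K$, the operator $\Gamma_1$ has norm at most $K/n$ on $U^\perp$.

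Let $\zeta$ be the positive part of the largest eigenvalue of $\Gamma_2-3\Gamma_1$. We use two facts from \cite[Lemmas 3.4 and 5.8]{tropp}. For independent symmetric matrices, $\E\operatorname{tr}e^{\sum A_i}\le\operatorname{tr}e^{\sum\log\E e^{A_i}}$. If $0\preceq A\preceq I$, then $\log\E e^{sA}\preceq(e^s-1)\E A$ for every real $s$. Since $(e^{1/3}-1)+(e^{-1}-1)<0$, these facts give
\[
\E\operatorname{tr}\exp\big(N'(\Gamma_2-3\Gamma_1)/(3K)\big)\le MK .
\]
By Jensen's inequality, $\E\zeta\lesssim(\log M)/N$.

Call a key \emph{regular} if it satisfies the bound in Lemma~\ref{lem:code}(ii) for $U$. For a regular key, let $t_f(x)$ be $\Pi_U\theta_f(x)$ with all rows of Euclidean norm above $\kappa/2$ set to zero. The deleted rows contribute at most $2\sqrt K|\Pi_U\theta_f(x)|^2/\kappa\lesssim\tau^2$, in absolute value, to the inner product with any $u(y)$. Therefore
\[
r_f(x,y):=\ip{u(y),\theta_f(x)-t_f(x)}=\ip{u(y),\Pi_{U^\perp}\theta_f(x)}+O(\tau^2).
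\]
The map $\theta_f$ takes at most $K|\cZ|$ values. So, on the second part of the sample, the empirical mean of $r_f^2$ is $O(1/n+\zeta+\tau^4)$ for all regular keys at once.

Let $\hat r_f$ be the empirical mean of $r_f$ on the second part, and let $\bar r_f$ be its population mean. Let $\mathcal E$ be the largest value of $|\hat r_f-\bar r_f|$ over regular keys, or zero if there are none. Symmetrize conditionally on the first part and apply \eqref{eq:massart}. This gives
\begin{equation}\label{eq:dev}
\E\,\mathcal E\lesssim\min\Big\{1,\sqrt{\frac nN}\Big\}\sqrt{\frac1n+\frac{\log M}N+\tau^4}\lesssim\sqrt{\frac{\log M+\tau^4n}N}.
\end{equation}

\paragraph{The candidates}
Let $F$ consist of the $M^3$ regular keys with the largest $\hat r_f$, or of all regular keys if there are fewer. The candidates are the $h_f$ with $f$ irregular or in $F$, together with $\hat g$ from Lemma~\ref{lem:local}, trained on the third part. Output the empirically best candidate on the fourth part. There are $O(M^3)$ candidates, so this selection costs $O(\sqrt{(\log M)/N})$ in expectation.

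Let $f^*$ maximize $V(h_f)$, and suppose that $h_{f^*}$ is not among the listed hypotheses. Then $f^*$ is regular and $|F|=M^3$. Define
\[
\tilde h=\frac1{|F|}\sum_{f\in F}(h_f-t_f)+t_{f^*} .
\]
Its rows sum to one and its entries are at least $\kappa-\kappa/2-\kappa/2=0$. So it is a classifier, and by the choice of $F$,
\[
V(h_{f^*})-V(\tilde h)=\bar r_{f^*}-\frac1{|F|}\sum_{f\in F}\bar r_f\le2\mathcal E .
\]

Fix $x$ and put $\bar\theta=\frac1{|F|}\sum_{f\in F}\theta_f(x)$. Applying Lemma~\ref{lem:code}(ii) to the span of $\bar\theta$ gives $|\bar\theta|\le c_1\tau+\sqrt2/M$. Hence $\max_x|\tilde h(x)-g(x)|\lesssim\tau$.

The classifier $\tilde h$ is determined by the distribution and the first two parts of the sample. Conditionally on these parts, Lemma~\ref{lem:local} gives $V(\tilde h)-\E V(\hat g)\lesssim\sqrt{\tau^3n/N}$. Combining this with \eqref{eq:dev} and the cost of selection,
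\[
R_N(\Psi_L,\cH)\lesssim\sqrt{(\log M+\tau^3n)/N}.
\]
Since $\tau^3n=n^{5/2}M^{-3/2}$, this proves the claim.

\subsection{Choice of parameters}\label{app:finish}

Choose a small constant $c$, and then a large constant $c_0$. Let $d\ge c_0\log(2M)$.

If $d\ge M$, take $n=\lfloor cd\rfloor$. The class has $K^n$ members, so it is $d$-uniform by \eqref{eq:massart}.

If $d<M$, then $M$ is large. Taking $n=\lfloor c\sqrt{dM}\rfloor$ makes the class $d$-uniform. Taking $n=\lfloor c\,d^{2/5}M^{3/5}\rfloor$ makes it $d$-learnable. Both choices have $n\le M$.

In every case $n\ge\lfloor cd\rfloor$ is large, and \eqref{eq:hard} proves Theorem~\ref{thm:macro}(b). Corollary~\ref{cor:f1} is the case of the cipher $y+W$ with positive prior $\pi_{\min}=0.004$, whose advantage is at least $0.492$. \qed

\paragraph{Deterministic classes and the dependence on $\epsilon$}
The bound on $\rho_N$ did not use $\kappa>0$. So for the cipher $y+W$, the $\sqrt{dM}$ lower bound holds with deterministic hypotheses.

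This class also shows that the first bound of Theorem~\ref{thm:cost} is tight in $\epsilon$. Take $K=2$, a constant signal, a uniform prior, and $\psi=(\text{accuracy}-\frac12)_+$. Take $n\asymp d+\sqrt{dM}$ as above. By Chebyshev's inequality, we may assume that $W=0$ for at least a third of the pairs $(f,m)$. Modify $P_f$ by flipping $a$ with probability $\frac12-\delta$, where $\delta=6\epsilon\le\frac14$. On average over $f$, the hypothesis $h_f$ scores at least $\delta/3$.

On each output, the learner's accuracy is $\frac12+\frac\delta n\sum_is_i(-1)^{f(i)}$ for some $s_i\in[-1,1]$ determined by its classifier. Given the sample, the signs $(-1)^{f(i)}$ are independent. By Pinsker's inequality, their posterior means have expected absolute value $O(\delta\sqrt{N/n})$. So the learner's expected score is at most
\[
\delta\big(O(\delta\sqrt{N/n})+n^{-1/2}\big).
\]
The regret therefore exceeds $\epsilon$ unless $N\gtrsim(d+\sqrt{dM})/\epsilon^2$.

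\end{document}
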